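# Generative Models That Never Lose to the Empirical Distribution: A Distribution-Free Oracle Inequality for the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian non-parametric learning (BNPL) of generative models is motivated by the expectation that prior information will outperform the empirical distribution out of sample. Known improvements require assumptions on the data, and can become losses when those assumptions fail. We show that this risk can be removed. For $1\le p\le2$, any training procedure can be modified so that two guarantees hold at every distribution on a bounded domain. First, its $W_p^p$ error is at most a polylogarithmic multiple of the original error plus $n^{-1/2}$. Second, its expected error is at most that of the empirical distribution. The second guarantee is exact for $p>1$. For $p=1$, with or without a maximum mean discrepancy (MMD) term, it holds up to a superpolynomially small relative error. The main tool is a distribution-free upper confidence bound for the Wasserstein distance that works below the sampling error of the empirical distribution.

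## 1 Introduction

Every generative model competes with a trivial one, which resamples the training set. Fazeli-Asl and Zhang (2023) train a generator against a Dirichlet process (DP) posterior, using the sum of the Wasserstein distance and the MMD (WMMD). They argue that prior information gives better out-of-sample performance than the empirical distribution $F_n$. Their theorems concern consistency and contamination, and do not establish this comparison.

The difficulty is that a prior, an architecture or a smoothness assumption may be wrong. Ordinary validation does not resolve the matter. The Wasserstein distance to a held-out sample has an error as large as that of $F_n$ itself, so it does not reveal whether a model improves on $F_n$. We therefore ask whether one can keep the benefit of a good model without ever paying for a bad one.

The answer is yes. Let $H$ be the distribution produced by an arbitrary training procedure from half of the sample. For $1<p\le2$ and all large $n$, we construct an estimator $\widehat G$ such that, for every data distribution $F$,

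$$
E\,W_p^p(\widehat G,F)\le\min\Big\{E\,W_p^p(F_n,F),\ (\log n)^{C}\big(E\,W_p^p(H,F)+n^{-1/2}\big)\Big\}.
$$

The constant in front of the first term is exactly one. Apart from a common bounded domain, nothing is assumed about $F$ or $H$. For $p=1$ and for WMMD, the first term is multiplied by $1+e^{-(\log n)^2/3}$. The term $n^{-1/2}$ cannot be removed.

The proof trains a gradient-penalized critic and scores it on held-out data. The penalty is chosen so that the critic responds linearly to sampling noise. That response averages to zero, which exposes discrepancies smaller than the noise. *In short, any generative model can be made as safe as resampling the data while keeping its statistical advantage, down to the scale $n^{-1/2}$ and up to logarithms.*

Section 2 reviews earlier work. Section 3 constructs the confidence bound, and Section 4 proves the main theorem. Section 5 gives consequences and a lower bound, and Section 6 concludes. The appendices contain the remaining proofs.

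## 2 Background Work

### 2.1 Distribution Estimation in Wasserstein Distance

Let $\mathfrak X\subset\mathbb R^d$ be compact and convex with diameter one, and fix $1\le p\le2$. For measures of equal mass, put

$$
T(P,Q)=W_p^p(P,Q)=\min_\pi\int|x-y|^p\,d\pi,
$$

where $\pi$ ranges over couplings. Let $X_1,\dots,X_n$ be independent with law $F$, and write $r_n(F)=E\,T(F_n,F)$.

The empirical distribution is often minimax up to constants over unrestricted classes (Singh and Póczos, 2018). Faster rates are available for smooth densities (Niles-Weed and Berthet, 2022) and on smooth manifolds (Divol, 2022; Tang and Yang, 2023). These results do not give domination of $F_n$ outside their models. Minimum distance selection (Yatracos, 1985), applied to $W_p$, adds an error of order $r_n(F)$ and so loses the faster rate.

Uniform improvement is the subject of admissibility theory (James and Stein, 1961). For quadratic losses on distribution functions, see Cohen and Kuo (1985), Brown (1988) and Yu (1989). Muandet et al. (2014) study shrinkage under the MMD.

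### 2.2 Bayesian Non-parametric Learning

A DP prior with base measure $H$ and concentration $a$ has posterior mean

$$
H^*=\frac{a}{a+n}H+\frac{n}{a+n}F_n
$$

(Ferguson, 1973). Fazeli-Asl and Zhang (2023) limit the influence of $H$ by keeping $a\le n/2$. This also prevents any improvement in rate. Indeed, suppose that balls satisfy $F(B(x,s))\le Cs^k$. Balls of radius $cn^{-1/k}$ around the data then have total $F$-mass at most $1/3$ and $H^*$-mass at least $2/3$. Hence $W_1(H^*,F)\ge cn^{-1/k}/3$. A better rate requires trusting $H$ almost completely, and the data must justify that trust.

### 2.3 Testing and Confidence Bounds

Estimating the Wasserstein distance is nearly as hard as estimating the distribution (Niles-Weed and Rigollet, 2022). Testing is easier. Do Ba et al. (2011) give worst-case tests for $W_1$, and Canonne et al. (2022) study tolerant tests in total variation. Deo and Randrianarisoa (2023) construct adaptive Wasserstein confidence sets over smoothness classes. Figueiredo et al. (2026) give data-dependent error bounds for discrete approximations. Our problem requires a bound that is valid for all $F$ and resolves errors below the individual value $r_n(F)$.

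We use several familiar devices: gradient penalties (Gulrajani et al., 2017), independently trained critics (Danihelka et al., 2017), inverse distance weights (Shepard, 1968), and pointwise gradient inequalities (Hajłasz, 1996). The extremal choice of penalty is modeled on the change of density of Lewis (1978).

## 3 An Upper Confidence Bound for Wasserstein Distance

Constants $c,C$ and $n_0$ depend only on $d$ and $p$, and $n\ge n_0$ throughout. Set

$$
L=\lceil\log n\rceil,\quad m=\lfloor n/6\rfloor,\quad N=nL^4,\quad K=L^7,\quad\Lambda=L^5,\quad\eta=L^2/\sqrt n .
$$

An event has *overwhelming probability* if it fails with probability at most $n^Ce^{-L^2}$. Polynomially many such events can be intersected. Ties in optimization problems are broken measurably.

Let $G$ be a known distribution. Let $F^{(1)},F^{(2)},F^{(3)}$ be the empirical distributions of three independent samples of size $m$ from $F$.

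**Theorem 1.** *There is a statistic $U$, computed from $G,F^{(1)},F^{(2)},F^{(3)}$, such that for all $F$ and $G$ on $\mathfrak X$, with probability at least $1-e^{-L^2/2}$,*

$$
T(F,G)\le U\le CL^{-1/(d+1)}\,r_n(F)+CL^{128}\big(T(F,G)+n^{-1/2}\big).
$$

The essential point is that the coefficient of $r_n(F)$ tends to zero. The construction consists of three tasks.

### 3.1 Task 1: Rounding to a Finite Set

Using closed balls, define the 1-Lipschitz function

$$
\rho_N(x)=\min\{s\ge0:G(B(x,s))\ge1/N\},
$$

and put $\tilde\rho=\rho_N+1/n$. Choose $v_1,v_2,\dots$ successively. The point $v_j$ minimizes $\tilde\rho$ over those $x\in\mathfrak X$ with $|x-v_i|\ge5\tilde\rho(x)$ for all $i<j$.

Distinct chosen points satisfy $|v-v'|\ge5\max\{\tilde\rho(v),\tilde\rho(v')\}$. The balls $B(v,\rho_N(v))$ are therefore disjoint, and the process stops with a set $V$ of at most $N$ points. At that stage $\Delta(x):=\operatorname{dist}(x,V)\le5\tilde\rho(x)$ for every $x$.

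With $q=2+\log N$, define the Markov kernel

$$
\Pi(x,v)=\frac{|x-v|^{-q}}{\sum_{v'\in V}|x-v'|^{-q}},
$$

where $\Pi(v,\cdot)=\delta_v$ for $v\in V$. Put $P=F\Pi$, $Q=G\Pi$, $\widehat P_i=F^{(i)}\Pi$ and $b=\int\Delta^p\,dG$.

**Lemma 2.**

*i. $T(\nu,\nu\Pi)\le9\int\Delta^p\,d\nu$ for every $\nu$.*

*ii. $Q(v)\ge1/(2N)$ for all $v\in V$.*

*iii. $T(P,Q)\le CL^2\big(T(F,G)+T(F,G)^{1/p}\,b^{1-1/p}\big)$.*

*iv. $b\le CL^{-1/(d+1)}r_n(G)+C/n$.*

**Proof.** If $|x-v|>e\Delta(x)$, then

$$
\Pi(x,v)|x-v|^p\le\Delta(x)^pe^{-(q-p)}\le\Delta(x)^p/N.
$$

Thus $\sum_v\Pi(x,v)|x-v|^p\le(e^2+1)\Delta(x)^p$, which gives (i).

If $x\in B(v,\rho_N(v))$, every other point of $V$ is at least four times as far from $x$ as $v$ is. Hence $\Pi(x,v)\ge1/2$, which gives (ii).

For (iii), we claim that

$$
T(\Pi(x,\cdot),\Pi(y,\cdot))\le Cq^2\big(|x-y|^p+|x-y|\Delta(y)^{p-1}\big).
$$

If $\Delta(y)\le2q|x-y|$, this follows from (i) and the triangle inequality. Otherwise put $s=|x-y|/\Delta(y)<1/(2q)$. All ratios $|x-v|/|y-v|$ lie in $[1-s,1+s]$, so $|\Pi(x,v)-\Pi(y,v)|\le Cqs\,\Pi(y,v)$. Leaving the common mass in place costs at most

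$$
2\sum_v|\Pi(x,v)-\Pi(y,v)|\,|v-y|^p\le Cqs\,\Delta(y)^p.
$$

This proves the claim. Integrate it against an optimal coupling of $F$ and $G$, and apply Hölder's inequality.

Part (iv) is proved in Appendix B.1. ∎

The first sample provides the reference measure $\mu=\widehat P_1+Q$. Write $\bar\mu=\mu/2$. By Bernstein's inequality and Lemma 2(ii), with overwhelming probability,

$$
|\widehat P_1(v)-P(v)|\le P(v)/2+2L^2/m\le P(v)/2+28L^6Q(v)
$$

for every $v$. Consequently,

$$
P\le K\mu,\qquad Q\le\mu\le K(P+Q).\tag{1}
$$

In the next two tasks we condition on the first sample. We also assume $|V|\ge2$; otherwise $P=Q$, and we set the statistic $D_t$ below equal to zero.

### 3.2 Task 2: Selecting the Critic Class and Gradient Penalty

Fix $0<t\le1$. Call $\alpha:V\to[0,1]$ admissible if $\int\alpha\,d\mu\le t$. For each unordered pair of distinct points of $V$, set

$$
s_\alpha(x,y)=|x-y|^2\big(|x-y|^p+\alpha(x)+\alpha(y)\big)^{2-2/p}.
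$$

Let $\mathcal S_t$ consist of the nonnegative arrays bounded by $s_\alpha$ for some admissible $\alpha$. This set is compact. It is convex because $0\le2-2/p\le1$, and this is the essential use of $p\le2$.

The critic class and its dual norm are

$$
\mathcal C_t=\big\{f:\big((f(x)-f(y))^2\big)_{xy}\in\mathcal S_t\big\},\qquad
\|\nu\|_t=\max_{f\in\mathcal C_t}\langle f,\nu\rangle ,
$$

where $\nu$ has total mass zero and $\langle f,\nu\rangle=\int f\,d\nu$. The class is convex and symmetric, and its members have oscillation at most two. For $p=1$ it is the usual 1-Lipschitz class.

**Lemma 3.** *Under (1),*

$$
\tfrac14\min\Big\{t,\frac{T(P,Q)}{12K}\Big\}\le\|P-Q\|_t\le T(P,Q)^{1/p}\big(T(P,Q)+2Kt\big)^{1-1/p}.
$$

**Proof.** For the upper bound, integrate $\sqrt{s_\alpha}$ against an optimal coupling. Then use Hölder's inequality and $\int\alpha\,d(P+Q)\le2Kt$.

For the lower bound, let $T_s=T(sP+\mu,sQ+\mu)$. By continuity, choose $s\in(0,1]$ with $T_s=\min\{t,T_1\}$. Take optimal dual potentials satisfying $f(x)+g(z)\le|x-z|^p$ on $V\times V$. Since $g\le-f$,

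$$
T_s\le s\langle f,P-Q\rangle .
$$

For each $x\in V$, let $z$ be its nearest destination under an optimal coupling, and put $\alpha(x)=|x-z|^p$. Then $\int\alpha\,d\mu\le T_s\le t$. Complementary slackness gives

$$
f(y)-f(x)\le|y-z|^p-|x-z|^p\le4|x-y|\big(|x-y|^p+\alpha(x)\big)^{1-1/p}.
$$

Thus $f/4\in\mathcal C_t$, and $\|P-Q\|_t\ge\min\{t,T_1\}/4$. Finally, $T(P,Q)\le12KT_1$ by Lemma 11(i). ∎

For nonnegative weights $w$ on pairs, define

$$
\mathcal E_w(f)=\sum_{xy}w_{xy}(f(x)-f(y))^2.
$$

Let $Y=\bar\mu_m-\bar\mu$, where $\bar\mu_m$ is the empirical distribution of $m$ independent draws from $\bar\mu$. We choose $w$ to minimize

$$
\Psi(w)=E\sup_f\{2\langle f,Y\rangle-\mathcal E_w(f)\}
\quad\text{over}\quad
\mathcal W=\{w\ge0:\langle w,s\rangle\le1\ \text{for all }s\in\mathcal S_t\}.\tag{2}
$$

The set $\mathcal W$ is compact and convex, and $\Psi$ is lower semicontinuous. Moreover, $\Psi(w)$ is finite exactly when the graph of positive weights is connected. A minimizer therefore exists and has a connected graph.

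Write $\mathcal E$ for its quadratic form and $\omega^2>0$ for the minimum. By construction, $\mathcal E\le1$ on $\mathcal C_t$. Let $\varphi_\nu$ maximize $2\langle f,\nu\rangle-\mathcal E(f)$ over all $f$. Modulo constants, $\varphi_\nu$ is unique and linear in $\nu$.

**Lemma 4.** *Assume (1), and let $Z=\widehat P_2-P$.*

*i. With overwhelming probability, $\varphi_Z\in\Lambda\omega\,\mathcal C_t$. Its oscillation is always at most $8\omega\sqrt{Nm}$.*

*ii. $\omega\le\Lambda\big(r_m(\bar\mu)+t\big)+1/n$.*

**Proof.** Put $\sigma_{xy}^2=E(\varphi_Y(x)-\varphi_Y(y))^2$. Differentiating the inverse of the weighted Laplacian gives $\partial\Psi/\partial w_{xy}=-\sigma_{xy}^2$. Also,

$$
\langle w,\sigma^2\rangle=E\,\mathcal E(\varphi_Y)=E\langle\varphi_Y,Y\rangle=\omega^2.
$$

Optimality therefore gives $\langle w',\sigma^2\rangle\le\omega^2$ for all $w'\in\mathcal W$.

It follows that $\sigma^2/\omega^2\in\mathcal S_t$. Otherwise some vector would separate it from $\mathcal S_t$. Since $\mathcal S_t$ is closed under decreasing coordinates, the positive part of that vector would also separate, and a multiple of it would contradict optimality. Hence, for one admissible $\alpha$,

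$$
\sigma_{xy}\le\omega\sqrt{s_\alpha(x,y)}\le2\omega\quad\text{for all pairs}.\tag{3}
$$

Fix a pair, and write $\varphi_\nu(x)-\varphi_\nu(y)=\langle\psi,\nu\rangle$ with $\int\psi\,d\bar\mu=0$. Then $\int\psi^2d\bar\mu=m\sigma_{xy}^2$. Since $\bar\mu(v)\ge1/(4N)$, we have $\|\psi\|_\infty\le2\sigma_{xy}\sqrt{Nm}$. This proves the oscillation bound.

The variable $\langle\psi,Z\rangle$ is a sum of $m$ independent centered terms. Each is bounded by $11L^2\sigma_{xy}$, and their total variance is at most $2K\sigma_{xy}^2$ by (1). Bernstein's inequality gives

$$
|\langle\psi,Z\rangle|\le(2L^{9/2}+11L^4)\sigma_{xy}\le\Lambda\sigma_{xy}
$$

with overwhelming probability. A union bound over pairs and (3) prove (i).

The same argument applies to $Y$. Thus, with overwhelming probability,

$$
|\varphi_Y(x)-\varphi_Y(y)|\le\Lambda\omega\big(|x-y|^p+\alpha(x)+\alpha(y)\big)
$$

for all pairs. Integrate against an optimal coupling of $\bar\mu_m$ and $\bar\mu$, and use the oscillation bound on the exceptional event. This yields

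$$
\omega^2=E\langle\varphi_Y,Y\rangle\le\Lambda\omega\big(r_m(\bar\mu)+t\big)+\omega/n.\qquad∎
$$

### 3.3 Task 3: Training and Scoring the Critic

Define

$$
h(\nu)=\max_{f\in\mathcal C_t}\{\langle f,\nu\rangle-\Lambda\omega\,\mathcal E(f)\}.
$$

Train the critic $\hat f$ by solving this problem at $\nu=\widehat P_2-Q$. Score it on the third sample, and set

$$
S_t=\langle\hat f,\widehat P_3-Q\rangle,\qquad
D_t=\inf_{0<u\le1/2}\Big\{\frac{S_t+\eta}{u}+\Lambda\omega u\Big\}.
$$

**Lemma 5.** *Under (1), with overwhelming probability,*

$$
\|P-Q\|_t\le D_t\qquad\text{and}\qquad S_t\le\|P-Q\|_t+\eta .
$$

**Proof.** Write $\delta=P-Q$, and choose $g\in\mathcal C_t$ with $\langle g,\delta\rangle=\|\delta\|_t$. The unconstrained maximizer at $\nu=Z$ is $f_Z=\varphi_Z/(2\Lambda\omega)$.

On the event of Lemma 4(i), $f_Z+ug\in\mathcal C_t$ for $0<u\le1/2$. Inserting this function and expanding the quadratic around $f_Z$ gives

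$$
h(Z+\delta)-h(Z)\ge u\|\delta\|_t-\Lambda\omega u^2+\langle f_Z,\delta\rangle .
$$

Outside that event, the oscillation bounds show that the inequality fails by at most $n^2$. Since $f_Z$ is linear in $Z$, the last term has mean zero. Therefore

$$
E[h(Z+\delta)-h(Z)]\ge u\|\delta\|_t-\Lambda\omega u^2-1/n
$$

for every $u\in(0,1/2]$.

Changing one observation changes $h(Z+\delta)-h(Z)$ by at most $4/m$. By McDiarmid's inequality, this variable is within $\eta/3$ of its mean with overwhelming probability. Moreover, $\hat f$ is feasible for $h(Z)$, so

$$
\langle\hat f,\delta\rangle\ge h(Z+\delta)-h(Z).
$$

Conditionally on $\hat f$, we also have $|S_t-\langle\hat f,\delta\rangle|\le\eta/3$ with overwhelming probability. Hence $S_t\ge u\|\delta\|_t-\Lambda\omega u^2-\eta$ for all $u$, which is the first claim. The second follows from $\langle\hat f,\delta\rangle\le\|\delta\|_t$. ∎

### 3.4 The Bound (Integration of Tasks 1, 2 and 3)

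Carry out Tasks 2 and 3 for each $t=2^{-j}\in[1/n,1]$. Say that $t$ *passes* if

$$
48K\,D_t<t\qquad\text{and}\qquad\int\Delta^p\,d(G+F^{(3)})+\eta\le t.\tag{4}
$$

Let $U$ be the minimum of $1$ and the values $30t$ over passing $t$.

**Proof of Theorem 1.** With overwhelming probability, (1) holds, Lemma 5 holds at every level, and

$$
\Big|\int\Delta^p\,d(F^{(i)}-F)\Big|\le\eta\quad(i=1,3),\qquad T(F^{(1)},F)\le r_m(F)+\eta .
$$

We work on this event.

Suppose $t$ passes. Lemmas 3 and 5 give $T(P,Q)\le t$, and (4) gives $\int\Delta^p\,d(F+G)\le t$. By Lemma 2(i),

$$
T(F,G)\le3\{T(F,P)+T(P,Q)+T(Q,G)\}\le30t .
$$

This proves $T(F,G)\le U$.

For the upper bound, it suffices to show that every level with

$$
t\ge C_1L^{-1/(d+1)}r_n(F)+L^{128}\big(T(F,G)+n^{-1/2}\big)
$$

passes, where $C_1$ is a large constant. If there is no such level, the bound follows from $U\le1$.

Lemmas 2(iv) and 11(iii) give $b\le t/4$. Since $\int\Delta^p\,dF\le2b+2T(F,G)$, the second condition in (4) holds.

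Next, Lemmas 2(i) and 11(ii) give

$$
T(\bar\mu,F)\le C\big(r_m(F)+\eta+b+T(F,G)\big)\le CLt .
$$

Hence $r_m(\bar\mu)\le CLt$ by Lemma 11(iii), and $\omega\le L^7t$ by Lemma 4(ii).

Lemma 2(iii) gives $T(P,Q)\le CL^{-62}t$. By Lemma 3, $\|P-Q\|_t\le CL^{-55/2}t$. Taking $u=L^{-20}$ in the definition of $D_t$ now yields

$$
48K\,D_t\le48L^7\big\{L^{20}(\|P-Q\|_t+2\eta)+L^{-8}t\big\}\le CL^{-1/2}t<t.\qquad∎
$$

## 4 A Safeguarded Generative Model within the BNPL Perspective

### 4.1 Learning Structure

The estimator returns the trained model when the data certify it, and a baseline $\widetilde F_n$ otherwise. For $p=1$, take $\widetilde F_n=F_n$. For $p>1$, we perturb $F_n$ slightly, gaining enough to pay for the rare failures of the confidence bound. Write $\gamma(F)=E|X_1-X_2|^p$, and note that $r_n(F)\le\gamma(F)$.

**Proposition 6.** *For $1<p\le2$, there is an explicit estimator $\widetilde F_n$ such that $T(\widetilde F_n,F_n)\le1/n$ and, for every $F$,*

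$$
E\,T(\widetilde F_n,F)\le r_n(F)-n^{-C}\gamma(F).
$$

The construction and proof are in Appendix B.2. Fix $\Gamma\ge2$; constants may now depend on $\Gamma$.

> **Algorithm 1: Safeguarded training**
>
> 1. Apply any training procedure to the first $\lceil n/2\rceil$ observations, obtaining a distribution $H$ on $\mathfrak X$.
> 2. Compute $U$ from the remaining observations, with $G=H$.
> 3. If $\Gamma^pU\le T(\widetilde F_n,H)$ and the training observations have diameter at least $1/n$, return $\widehat G=H$. Otherwise return $\widehat G=\widetilde F_n$.

For $p=1$, the output is the DP posterior mean with base measure $H$ and a concentration selected from the limiting values $0$ and $\infty$.

### 4.2 Safety and Accuracy

**Theorem 7.** *Let $1\le p\le2$ and $n\ge n_0$. The following hold for every training procedure and every distribution $F$ on $\mathfrak X$.*

*i. If $p>1$, then $E\,T(\widehat G,F)\le(1-n^{-C})\,r_n(F)$. If $p=1$, then $E\,T(\widehat G,F)\le(1+e^{-L^2/3})\,r_n(F)$.*

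*ii. With probability at least $1-e^{-L^2/3}$,*

$$
T(\widehat G,F)\le\min\Big\{T(\widetilde F_n,F),\ L^{130}\big(T(H,F)+n^{-1/2}\big)\Big\}.
$$

*iii. On the same event, $\widehat G=H$ whenever $L^{129}\big(T(H,F)+n^{-1/2}\big)\le r_n(F)$.*

**Proof.** Apply Theorem 1 conditionally on the training observations and $H$. If the bound is valid and $H$ is accepted, then

$$
W_p(\widetilde F_n,F)\ge W_p(\widetilde F_n,H)-W_p(H,F)\ge(\Gamma-1)U^{1/p}\ge(\Gamma-1)W_p(H,F).\tag{5}
$$

Thus $\widehat G$ can be worse than $\widetilde F_n$ only if the bound fails and the training diameter is at least $1/n$. By Markov's inequality and a union bound, the latter event has probability at most $n^4\gamma(F)$. Since losses are at most one,

$$
E\,T(\widehat G,F)\le E\,T(\widetilde F_n,F)+n^4e^{-L^2/2}\gamma(F).\tag{6}
$$

For $p>1$, Proposition 6 now gives (i).

For $p=1$, replace $X_1$ by an independent copy $X_1'$. This moves $F_n$ by exactly $|X_1-X_1'|/n$ in $W_1$. The triangle inequality gives $\gamma(F)\le2n\,r_n(F)$, so (6) again proves (i).

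For (ii) and (iii), intersect the event of Theorem 1 with $|T(F_n,F)-r_n(F)|\le\eta$. If $r_n(F)\ge n^{-1/2}$, also require the training diameter to be at least $1/n$. This requirement fails with probability at most $e^{-c\sqrt n}$. To see this, condition on $X_1=z$ and use

$$
r_n(F)\le\gamma(F)\le4\big(1/n+F\{x:|x-z|\ge1/n\}\big).
$$

Put $\mathcal R=T(H,F)+n^{-1/2}$, and suppose $r_n(F)\ge L^{129}\mathcal R$. Then $U$, $\eta$, $T(H,F)$ and $T(\widetilde F_n,F_n)$ are all $o(r_n(F))$, uniformly. The triangle inequality gives

$$
T(\widetilde F_n,H)\ge(1-o(1))\,r_n(F)\ge\Gamma^pU .
$$

So $H$ is accepted, which proves (iii).

If instead $r_n(F)<L^{129}\mathcal R$, then

$$
T(\widetilde F_n,F)\le2\big(r_n(F)+\eta+1/n\big)\le L^{130}\mathcal R,
$$

so either output has loss at most $L^{130}\mathcal R$. Together with (5), this proves (ii). ∎

Taking expectations in (ii) gives the inequality announced in the introduction.

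## 5 Consequences and Limits

### 5.1 The WMMD Loss

The Gaussian mixture kernel of Fazeli-Asl and Zhang (2023) satisfies $\mathrm{MMD}\le\kappa W_1$ for a constant $\kappa$; see Appendix A.

**Corollary 8.** *Run Algorithm 1 with $p=1$ and $\Gamma=2+\kappa$. For every $F$,*

$$
E\,\mathrm{WMMD}(\widehat G,F)\le\min\Big\{(1+e^{-L^2/3})E\,\mathrm{WMMD}(F_n,F),\ L^{131}\big(E\,\mathrm{WMMD}(H,F)+n^{-1/2}\big)\Big\}.
$$

**Proof.** We have $W_1\le\mathrm{WMMD}\le(1+\kappa)W_1$. On a valid acceptance, (5) gives $\mathrm{WMMD}(H,F)\le W_1(F_n,F)$. Hence (6) holds for WMMD, with its last term multiplied by $1+\kappa$. This gives the first bound. The second follows from Theorem 7(ii). ∎

### 5.2 Minimax Rates Together with Uniform Domination

Let $\mathfrak X$ be a cube. Let $\mathcal F_s$ be a ball of $s$-Hölder densities, $s>0$, that are bounded below by a fixed positive constant. For $d\ge3$, Niles-Weed and Berthet (2022) construct an estimator $H$ with the minimax rate

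$$
\sup_{F\in\mathcal F_s}E\,W_p(H,F)=O\big(n^{-(s+1)/(2s+d)}\big).
$$

**Corollary 9.** *Let $1<p\le2$ and $d>2p$, and use this $H$ in Algorithm 1. Then $\widehat G$ has strictly smaller $W_p^p$ risk than $F_n$ at every distribution other than a point mass. Also, $W_p(\widehat G,F)=O_P(n^{-(s+1)/(2s+d)})$ uniformly over $\mathcal F_s$.*

**Proof.** The first claim is Theorem 7(i). On $\mathcal F_s$, the argument of Section 2.2 shows that $r_n(F)$ is at least a constant multiple of $n^{-p/d}$. Both $n^{-1/2}$ and $n^{-p(s+1)/(2s+d)}$ are smaller by a power of $n$. Markov's inequality and Theorem 7(iii) show that $\widehat G=H$ with probability tending uniformly to one. ∎

### 5.3 Necessity of the Additive Term

The next result is a two-point argument in the style of Brown and Low (1996). It shows that the term $n^{-1/2}$ is needed even when $H$ equals the true distribution.

**Proposition 10.** *Let $x,y\in\mathfrak X$ with $|x-y|=1$, and put $F_\theta=(1-\theta)\delta_x+\theta\delta_y$. Suppose an estimator satisfies $E\,T(\widehat G,F)\le C_0\,r_n(F)$ for all $F$. Then, for large $n$, its risk at $F_{1/2}$ is at least $c(C_0)\,n^{-1/2}$.*

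**Proof.** Take $\theta=1/2+4C_0/\sqrt n$. Since $r_n(F_\theta)\le1/(2\sqrt n)$, the event $\{T(\widehat G,F_\theta)\le C_0/\sqrt n\}$ has probability at least $1/2$ under $F_\theta$. On this event, the triangle inequality gives $T(\widehat G,F_{1/2})\ge C_0/\sqrt n$.

The likelihood ratio has second moment at most $e^{64C_0^2}$ under $F_{1/2}$. By the Cauchy–Schwarz inequality, the event has probability at least $e^{-64C_0^2}/4$ under $F_{1/2}$. ∎

## 6 Conclusion

Prior information can improve the Wasserstein accuracy of a generative model by a power of the sample size without increasing its risk, relative to the empirical distribution, at any distribution. This holds exactly for $1<p\le2$, and up to a superpolynomially small relative error for $W_1$ and WMMD.

The results are theoretical. The logarithmic exponents and $n_0$ are very large, and we do not propose these constants for practical use. We have not proved exact domination for $p=1$ or treated $p>2$. Whether the logarithmic factors can be removed also remains open.

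## Appendix A. Probability Metrics and Concentration

The cost $T$ is jointly subadditive and positively homogeneous. Its root $W_p$ is a metric on measures of a given mass (Villani, 2009). In particular, adding a common measure to both arguments cannot increase $T$.

For the kernel $k(x,y)=\sum_j\exp(-|x-y|^2/2\sigma_j^2)$, we have

$$
\|k(x,\cdot)-k(y,\cdot)\|^2\le\kappa^2|x-y|^2,\qquad\kappa^2=\sum_j\sigma_j^{-2}.
$$

Hence $\mathrm{MMD}\le\kappa W_1$.

We use two standard inequalities (Boucheron et al., 2013), each valid with probability at least $1-2e^{-x}$.

- **Bernstein.** A sum of independent centered variables, each bounded by $M$ and with total variance $v$, has absolute value at most $\sqrt{2vx}+Mx$.
- **McDiarmid.** A function of $m$ independent variables with differences bounded by $M/m$ is within $M\sqrt{x/(2m)}$ of its mean. For $T(F_m,F)$ one may take $M=1$.

The interpolation argument in the next lemma is a variant of one used by Goldman et al. (2021).

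**Lemma 11.** *Let $P$ and $Q$ be probability measures.*

*i. If $\nu\le k(P+Q)$ for an integer $k\ge1$, then $T(P,Q)\le12k\,T(P+\nu,Q+\nu)$.*

*ii. If $n/7\le m\le n$, then $r_m(P)\le Cr_n(P)$.*

*iii. $r_m(P)\le3r_m(Q)+6T(P,Q)$ for every $m$.*

**Proof.** For (i), we may enlarge $\nu$ to $k(P+Q)$. Put $T_*=T(P+\nu,Q+\nu)$ and $P_s=(1-s)P+sQ$.

If $uk\le\min\{s,1-s-u\}$, then $P_s$ and $P_{s+u}$ are obtained by adding the same nonnegative measure to $u(P+\nu)$ and $u(Q+\nu)$. Thus $T(P_s,P_{s+u})\le uT_*$.

Divide each interval $[2^{-j},2^{1-j}]$, $j\ge2$, into $k$ equal steps, and do the same symmetrically near $1$. Summing gives

$$
W_p(P,Q)\le2k^{1-1/p}T_*^{1/p}\sum_{j\ge2}2^{-j/2}\le3.42\,k^{1-1/p}T_*^{1/p}.
$$

This proves (i).

For (ii), let $\widehat P$ be the empirical distribution of the first $m$ of $n$ observations. Conditional Jensen gives

$$
E\,T\big(\tfrac mn\widehat P+(1-\tfrac mn)P,\ P\big)\le r_n(P).
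$$

Now apply (i) with $\nu=(n/m-1)P$.

For (iii), draw paired samples from an optimal coupling of $P$ and $Q$, and use the triangle inequality. ∎

## Appendix B. Additional Theoretical Results

### B.1 Assessing the Cost of Rounding

**Lemma 12.** *Suppose $x_1,\dots,x_M$ are $8s$-separated and $G(B(x_i,2s))\ge1/n$ for each $i$. Then $(M-3)s^p\le CnL^2r_n(G)$.*

**Proof.** Put $\ell=s/\lceil\log_2n\rceil$. Between radii $2s$ and $3s$, the mass around $x_i$ grows by a factor of at most $n$. Hence there is $R_i\in[2s+\ell,3s]$ such that

$$
g_i:=G(B(x_i,R_i))\le2G(B(x_i,R_i-\ell)).
$$

The functions $u_i(x)=\min\{1,(R_i-|x-x_i|)_+/\ell\}$ are $1/\ell$-Lipschitz and have disjoint supports. Let $G_n$ be an empirical distribution from $G$. Minkowski's inequality, applied under an optimal coupling, gives

$$
\sum_i\big|\|u_i\|_{L^p(G_n)}-\|u_i\|_{L^p(G)}\big|^p\le2\ell^{-p}\,T(G_n,G).
$$

All but three indices satisfy $1/n\le g_i\le1/4$. For such an index, $\int u_i^p\,d(G_n-G)$ has variance at least $g_i/(4n)$ and fourth moment at most $4g_i^2/n^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt{g_i/(8n)}$ with probability at least $c$.

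The derivative of $z^{1/p}$ is at least $cg_i^{1/p-1}$ on $(0,2g_i]$. The corresponding summand therefore has expectation at least $cg_i^{1-p/2}n^{-p/2}\ge c/n$. Summing proves the lemma. ∎

**Proof of Lemma 2(iv).** The open ball of radius $\rho_n(x)$ around $x$ has $G$-mass at most $1/n$. It therefore contains no point of $G_n$ with probability at least $1/4$. Thus

$$
\int\rho_n^p\,dG\le4r_n(G).
$$

Let $\theta=L^{-1/(d+1)}$. For dyadic $s\in[1/(2n),1]$, put

$$
E_s=\{x:s\le\rho_n(x)<2s,\ \rho_N(x)>\theta s\}.
$$

Let $M_s$ be the size of a maximal $8s$-separated subset of $E_s$. Then $E_s$ is covered by $C\theta^{-d}M_s$ balls of radius $\theta s$ centered in $E_s$. Each has $G$-mass less than $1/N$. There are $O(L)$ values of $s$, so Lemma 12 gives

$$
\sum_s(2s)^pG(E_s)\le C\theta^{-d}\,\frac{nL^3r_n(G)+1}{N}\le C\theta\,r_n(G)+\frac Cn .
$$

On $E_s$ we have $\rho_N\le\rho_n<2s$. Outside these sets, $\rho_N\le\max\{\theta\rho_n,1/n\}$. Hence $\int\rho_N^p\,dG\le C\theta\,r_n(G)+C/n$. The claim follows from $\Delta\le5(\rho_N+1/n)$. ∎

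### B.2 Constructing the Baseline

Let $1<p\le2$. We work in $\mathbb R^d$ and project the final estimator onto $\mathfrak X$. Projection cannot increase its transport cost to any measure on $\mathfrak X$.

Let $D$ be the diameter of the sample, $\bar X$ its mean, and $\xi$ uniform on the unit sphere. Write $F_n^\tau$ for the convolution of $F_n$ with the law of $\tau D\xi$. Define

$$
\Theta=n^{20},\qquad\tau_2^{p-1}=\Theta^{-4},\qquad\ell=\tau_2^p,\qquad\tau_1^{p-1}=\ell\,\Theta^{-4},\qquad u=\tau_1^p,
$$

and

$$
\widetilde F_n=w_0\delta_{\bar X}+w_1F_n^{\tau_1}+w_2F_n^{\tau_2},\qquad
w_0=\Theta^2u,\quad w_2=u/\ell,\quad w_1=1-w_0-w_2 .
$$

Then $w_1\ge1/2$ and $T(\widetilde F_n,F_n)\le w_0+\tau_2^p\le1/n$.

We need two lemmas. The first shows that spreading an atom helps when that atom has several destinations. Put $g(v)=|v|^{p-2}v$, with $g(0)=0$.

**Lemma 13.** *Let $\lambda=\sum_ja_j\delta_{x_j}$, and let $\nu_j$ be the destination law of $x_j$ under an optimal coupling to $F$. If $\lambda^s$ is the convolution of $\lambda$ with the law of $s\xi$, then*

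$$
T(\lambda^s,F)\le T(\lambda,F)+Cs^p-cs\sum_ja_jE\,|g(x_j-Z_j)-g(x_j-Z_j')|,
$$

*where $Z_j,Z_j'$ are independent with law $\nu_j$.*

**Proof.** Let $\varsigma$ be the opposite of the sign of $\xi\cdot(g(x_j-Z_j)-g(x_j-Z_j'))$, using a fair coin at zero. Given $\xi$, this sign is fair, so $\varsigma\xi$ is uniform on the sphere. By exchangeability,

$$
E[\varsigma\xi\cdot g(x_j-Z_j)]=-\tfrac12E\,\big|\xi\cdot(g(x_j-Z_j)-g(x_j-Z_j'))\big|.
$$

Couple $x_j+s\varsigma\xi$ with $Z_j$. Conclude from $|v+y|^p\le|v|^p+p\,g(v)\cdot y+C|y|^p$ and $E|\xi\cdot v|\ge c|v|$. ∎

The elementary inequality $|g(v)-g(v')|\ge c|v-v'|(|v|+|v'|)^{p-2}$ implies, for $0<s\le1\le M$,

$$
|v|\le2M,\quad|v-v'|\ge s\quad\Longrightarrow\quad|g(v)-g(v')|\ge cs/M.\tag{7}
$$

The second lemma shows that duplicating a suitable observation forces several destinations.

**Lemma 14.** *Fix $x_1,\dots,x_{n-1}$, and put $\lambda_j=n^{-1}(\sum_{i<n}\delta_{x_i}+\delta_{x_j})$. There are optimal couplings of the $\lambda_j$ to $F$ with the following property. If $F_i^j$ is the part of $F$ assigned to label $i$ in the $j$th coupling, then for every Borel set $A$,*

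$$
\sum_{i<n}\min\{F_i^i(A),F_i^i(A^c)\}\ge\tfrac12\min\{F(A),F(A^c),1/n\}.
$$

**Proof.** We first arrange that $F_i^j\le F_i^i$ for all $i,j$. Put $a_i^j=(1+\mathbf 1\{i=j\})/n$. For $\vartheta>0$, let $\psi^j$ maximize

$$
\sum_ia_i^j\psi_i-\vartheta\int\log\sum_ie^{(\psi_i-|x_i-z|^p)/\vartheta}\,dF(z).
$$

A maximizer exists by coercivity modulo constants. Assign $z$ to label $i$ with probability proportional to $e^{(\psi_i^j-|x_i-z|^p)/\vartheta}$. This assignment has masses $a_i^j$, and its cost is within $\vartheta\log n$ of the optimum.

For $i\ne j$, the vector $\psi^i-\psi^j$ is not constant. At any label $l$ where it is maximal, the assignment probability is everywhere strictly larger in problem $i$ than in problem $j$. Thus $a_l^i>a_l^j$, which forces $l=i$. This proves $F_i^j\le F_i^i$. Weak-star subsequential limits in $L^\infty(F)$, as $\vartheta\to0$, give optimal couplings with the same property.

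Let $\zeta$ be the sum in the statement, and put $I=\{i:F_i^i(A^c)\le F_i^i(A)\}$. Since $F=\sum_iF_i^j$, for every $j$,

$$
\Big|F(A)-\frac{|I|+\mathbf 1\{j\in I\}}n\Big|\le\zeta .
$$

If $I$ is empty, then $F(A)\le\zeta$. If $I$ contains every label, then $F(A^c)\le\zeta$. Otherwise, comparing $j\in I$ with $j\notin I$ gives $1/n\le2\zeta$. ∎

**Proof of Proposition 6.** Point masses are trivial. By equivariance, rescale so that $\gamma(F)=1$; then $ED^p\le n^2$. Let $e_0$ and $e(\tau)$ be the risks of $\delta_{\bar X}$ and $F_n^\tau$, minus $r_n(F)$. Jensen's inequality and Lemma 13 give

$$
e_0\le1,\qquad e(\tau)\le\Theta\tau^p.\tag{8}
$$

Set $\varepsilon=n^{-3}$, $\beta=1/n$ and $M=n^6$.

*Case 0: some ball of radius $\beta$ has mass at least $1-\varepsilon$.* Center this ball at the origin. Put $Y_i=X_i\mathbf 1\{|X_i|>\beta\}$ and $A=E|Y_1|^p$. Since $\gamma(F)=1$, we have $A\ge1/5$. Replacing $X_i$ by $Y_i$, and $F$ by the law of $Y_1$, changes the $p$th roots of the risks of $F_n$ and $\delta_{\bar X}$ by at most $2\beta$.

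After this replacement, every coupling sends all but $\varepsilon$ of each sample atom to the origin. The empirical loss is therefore at least $(1/n-\varepsilon)\sum_i|Y_i|^p$. On the event that all $Y_i$ vanish, this bound is zero but the loss equals $A$. The empirical risk is thus at least $2(1-n\varepsilon)A$.

Let $Y_0$ be an independent copy, and let $J$ count the nonzero variables among $Y_0,\dots,Y_n$. Then

$$
E|\bar Y-Y_0|^p\le E\Big[J\Big(|Y_0|^p+n^{-p}\sum_{i=1}^n|Y_i|^p\Big)\Big]\le(1+n\varepsilon)(1+n^{1-p})A .
$$

Consequently, $e_0\le-(1-o(1))A\le-1/6$.

In the remaining cases, every ball of radius $\beta$ misses mass greater than $\varepsilon$. Choose the origin so that $E|X_1|^p\le1$, whence $\Pr(|X_1|>M)\le1/M$. Call $z$ *heavy* if $F(B(z,\ell))\ge1/(2n)$, and *light* otherwise.

*Case 1: the light points have mass at least $n^{-5}$.* With probability at least $\varepsilon/2$, we have $D>\beta$ and all $|X_i|\le M$. Apply Lemma 13 to $F_n$.

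Since $\nu_j\le nF$, a light value of $Z_j$ is farther than $\ell$ from $Z_j'$ with conditional probability at least $1/2$. Since $n^{-1}\sum_j\nu_j=F$,

$$
\frac1n\sum_j\Pr(|Z_j-Z_j'|>\ell,\ |Z_j|\le M)\ge\frac{n^{-5}}4 .
$$

By (7), the expected gain is at least $c\,\varepsilon\cdot\tau\beta\cdot n^{-5}\ell/M=cn^{-15}\tau\ell$. Hence

$$
e(\tau)\le\Theta\tau^p-\tau\ell/\Theta.\tag{9}
$$

*Case 2: the light points have mass less than $n^{-5}$.* With probability at least $\varepsilon/2$, the points $X_1,\dots,X_{n-1}$ are heavy, lie in $B(0,M)$, and satisfy $|X_1-X_2|>\beta$. Condition on these points.

Apply Lemma 14 to $A_s=B(X_1,s)$ for $\beta/2\le s\le\beta$. Both $A_s$ and its complement have mass at least $\varepsilon$. Integrating over $s$ shows that, for some $j$, the law $\nu_j=(n/2)F_j^j$ satisfies

$$
E\min\{|Z_j-Z_j'|,\beta\}\ge\int_{\beta/2}^{\beta}\min\{\nu_j(A_s),\nu_j(A_s^c)\}\,ds\ge\frac{\varepsilon\beta}8 .
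$$

Therefore

$$
\Pr\big(|Z_j-Z_j'|\ge\varepsilon\beta/16,\ |Z_j|\le M\big)\ge\varepsilon/32 .
$$

With conditional probability at least $1/(2n)$, we have $|X_n-X_j|\le\ell$. Then $\beta\le D\le3M$. By Lemma 13 and (7), smoothing $\lambda_j$ at radius $\tau D$ changes its cost by at most $C(\tau D)^p-cn^{-15}\tau$. For $\tau\le1$, replacing $\lambda_j$ by $F_n$ changes each of the smoothed and unsmoothed costs by at most $CM\ell$.

The combined event has probability at least $n^{-4}/4$. Outside it, smoothing adds at most $C(\tau D)^p$. Hence

$$
e(\tau)\le\Theta(\tau^p+\ell)-\tau/\Theta.\tag{10}
$$

By convexity, the excess risk of $\widetilde F_n$ is at most $w_0e_0+w_1e(\tau_1)+w_2e(\tau_2)$. Use (8) together with the estimate for the relevant case, applying (9) to $\tau_1$ and (10) to $\tau_2$. In Cases 0, 1 and 2 respectively, the excess risk is at most

$$
(3\Theta-\Theta^2/6)\,u,\qquad(3\Theta+\Theta^2-\Theta^3/2)\,u,\qquad(3\Theta+\Theta^2-\Theta^3)\,u .
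$$

Each is at most $-u$, and $u=n^{-C}$ for a constant depending only on $p$. Undoing the rescaling completes the proof. ∎
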